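# Maximum Agreement Predictors That Add Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum agreement linear predictor (MALP) of a sum is generally not the sum of the MALPs. This paper determines how much agreement, measured by Lin's concordance correlation coefficient (CCC), must be given up when one prediction of a random vector is used for all its linear combinations. The problem is solved exactly, for both relative and absolute loss, in every dimension and under second-moment conditions only. The best guaranteed fraction of the maximum CCC depends only on the ratio $\kappa$ of the smallest to the largest canonical correlation. It is of order $\kappa^{1/3}$ as $\kappa\to0$, whereas predictors matching the mean and covariance of the predictand achieve at most order $\kappa^{1/2}$. The smallest absolute loss never exceeds $0.0873\ldots$, and the only additive rule with this guarantee for every predictand multiplies the least-squares slopes by $1.5436\ldots$. Estimated versions attain the optimal guarantees at the rate $n^{-1/2}$, which cannot be improved.

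## 1 Introduction

Predictions are seldom used one at a time. Predicted parts are added to give a predicted total, and predictions at two times are subtracted to give a predicted change. Least squares permits this arithmetic, because the best predictor of a sum is the sum of the best predictors. What happens when predictions are judged by agreement instead?

**Definition 1** (Lin, 1989). The concordance correlation coefficient of $U$ and $\tilde U$ is
$$\mathrm{CCC}[U,\tilde U]=\frac{2\,\mathrm{Cov}[U,\tilde U]}{\mathrm{Var}[U]+\mathrm{Var}[\tilde U]+(\mathrm E U-\mathrm E\tilde U)^2}.$$

Let $U$ be centered, let $U^\dagger$ be its least-squares linear predictor (LSLP) from $X\in\mathbb R^p$, and let $\gamma(U)$ be the multiple correlation. Kim et al. (2023) showed that the largest CCC of a linear predictor is $\gamma(U)$, attained by the MALP $U^\star=U^\dagger/\gamma(U)$. The MALP has the same mean and variance as $U$.

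The factor $1/\gamma(U)$ changes with the predictand. In the body fat setting of that paper, suppose that fat mass and lean mass are both to be predicted. They sum to body weight, which is one of the covariates. Their LSLPs sum to the weight read from the scale, but their MALPs in general do not.

Let $Y\in\mathbb R^q$, $q\ge2$, have nonsingular covariance matrix $\Sigma_{YY}$. A predictor $\tilde Y$ of $Y$ assigns the prediction $\tilde U=a^{\mathsf T}\tilde Y$ to each $U=a^{\mathsf T}Y$. We call this an *additive predictor*, and we ask how close it can come to maximum agreement for all $U$ at once.

**Definition 2.** The *efficiency* and the *regret* of an additive predictor are
$$\mathrm{Eff}(\tilde Y)=\inf_{U:\,\gamma(U)>0}\frac{\mathrm{CCC}[U,\tilde U]}{\gamma(U)},\qquad \mathrm{Reg}(\tilde Y)=\sup_{U\ne0}\bigl\{\gamma(U)-\mathrm{CCC}[U,\tilde U]\bigr\}.$$

The scalar theory suggests matching the mean vector and covariance matrix of $Y$. This turns out to be strictly suboptimal for regret unless all canonical correlations are equal, and it can lose an unbounded factor in efficiency.

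Section 2 reviews related work. Section 3 reduces the problem to two parameters (Theorem 1), finds the maximum efficiency (Theorem 2) and the minimum regret (Theorem 3), and treats parts and their total (Theorem 4). Section 4 deals with unknown distributions. Section 5 gives numerical illustrations and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Literature Review

Bottai et al. (2022) found the maximum agreement predictor among all square-integrable functions of $X$, and Christensen (2022) related it to constrained least squares. Kim et al. (2023) developed the linear version and its sampling theory. Tyralis and Papacharalampous (2026) showed that maximizing the Kling–Gupta efficiency leads to the same inflation of least squares. These results concern one scalar predictand. Agreement coefficients for vectors, such as that of Hiriote and Chinchilli (2011), are surveyed by Vallejos (2026). We know of no earlier study of the criteria in Definition 2.

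The closest existing procedures are predictors constrained to reproduce a covariance matrix. They appear as correlation-preserving factor scores (ten Berge et al., 1999) and as covariance-matching constrained kriging (Aldworth and Cressie, 2003). Under our criteria they are limited by the constants in the inequalities of Kantorovich (1948) and Shisha and Mond (1967); see Corollary 1.

Predictions that add up are called coherent in hierarchical forecasting; see Hyndman et al. (2011) for the least-squares approach. Kolassa (2023) pointed out that coherence conflicts with optimality under absolute-error criteria.

Two ideas used below have precedents. Rescaling least-squares predictions in the canonical coordinates of Hotelling (1936) is the device of van der Merwe and Zidek (1980) and Breiman and Friedman (1997), who shrink in order to reduce estimation error. Our passage from a worst-case ratio to a uniform approximation problem parallels the min-max theorem of Gustafson (1968) for operator angles.

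## 3 Optimal Additive Predictors: Known Distribution

### 3.1 Reduction to Two Parameters

Let $\mathcal H$ be either the class of affine functions of a square-integrable $X$ or the class of all square-integrable functions of $X$. Predictors have their components in $\mathcal H$, and $U^\dagger$ is the orthogonal projection of $U$ onto $\mathcal H$. The results of this section hold for both classes, although we use the terminology of the linear one. Randomized predictors are covered by appending independent noise to $X$.

A common shift does not change the CCC, so we take $\mathrm EY=0$. With the $L^2$ norm and inner product, $\gamma(U)=\|U^\dagger\|/\|U\|$ and
$$\mathrm{CCC}[U,\tilde U]=\frac{2\langle U^\dagger,\tilde U\rangle}{\|U\|^2+\|\tilde U\|^2},\qquad \tilde U\in\mathcal H. \tag{1}$$

Diagonalizing the quadratic form $\|U^\dagger\|^2$ gives the canonical variates $V_1,\dots,V_q$. They form an orthonormal basis of the linear combinations of $Y$, and
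$$V_j^\dagger=\gamma_jZ_j,\qquad 1\ge\gamma_1\ge\dots\ge\gamma_q\ge0 .$$
The $Z_j$ with $\gamma_j>0$ are orthonormal, and we set $Z_j=0$ otherwise. Assume $\gamma_1>0$ and put $\kappa=\gamma_q/\gamma_1$. If $\kappa=1$, then $Y^\dagger/\gamma_1$ gives the MALP of every $U$. We therefore assume $\kappa<1$.

For $s,t\ge0$, define the following polynomials in $r$:
$$w=w(r)=\frac{r^2-\kappa^2}{1-\kappa^2},\qquad N(r)=2\{wt+(1-w)\kappa s\},\qquad D(r)=1+wt^2+(1-w)s^2 .$$
Since $r^2=w+(1-w)\kappa^2$, completing squares gives, for all real $r$ and $c$,
$$c\{N(r)-cD(r)\}=r^2-c^2-w(1-ct)^2-(1-w)(\kappa-cs)^2. \tag{2}$$
For $r\in[\kappa,1]$, let
$$F_{s,t}(r)=N(r)/D(r),\qquad U_\pm(r)=\sqrt{w}\,V_1\pm\sqrt{1-w}\,V_q .$$
Both $U_\pm(r)$ have norm one and multiple correlation $\gamma_1r$.

**Definition 3.** For $s,t\ge0$, with $s=0$ if $\kappa=0$, the additive predictor $\tilde Y_{s,t}$ is given by
$$\tilde V_j=\phi_jZ_j,\qquad \phi_j=\{w_jt^2+(1-w_j)s^2\}^{1/2},\qquad w_j=w(\gamma_j/\gamma_1).$$

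When $\kappa>0$, this has a simple matrix form. Let $M=\mathrm{Cov}[Y^\dagger]$, and let $\alpha,\beta$ solve $\alpha+\beta\gamma_1^2=t^2$ and $\alpha+\beta\gamma_q^2=s^2$. With the mean restored,
$$\tilde Y_{s,t}=\mu_Y+(\alpha\Sigma_{YY}M^{-1}+\beta I)^{1/2}(Y^\dagger-\mu_Y),\qquad \mathrm{Cov}[\tilde Y_{s,t}]=\alpha\Sigma_{YY}+\beta M .$$

**Theorem 1** (Complete Class).

(i) The predictor $\tilde Y_{s,t}$ satisfies $\mathrm{CCC}[U,\tilde U]\ge\gamma_1F_{s,t}(\gamma(U)/\gamma_1)$ for every $U\neq0$.

(ii) Let $\tilde Y$ be any additive predictor, and put $t=\|\tilde V_1\|$ and $s=\|\tilde V_q\|$. For each $r\in[\kappa,1]$, at least one of $U_\pm(r)$ is predicted with CCC at most $\gamma_1F_{s,t}(r)$.

*Proof.* (i) Let $U=\sum a_jV_j$ with $\sum a_j^2=1$, and let $r=\gamma(U)/\gamma_1$. Then $w(r)=\sum a_j^2w_j$, so $1+\|\tilde U\|^2=D(r)$. By the Cauchy–Schwarz inequality,
$$\frac{\gamma_j}{\gamma_1}\phi_j=\{w_j+(1-w_j)\kappa^2\}^{1/2}\{w_jt^2+(1-w_j)s^2\}^{1/2}\ge w_jt+(1-w_j)\kappa s .$$
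Hence $2\langle U^\dagger,\tilde U\rangle=2\sum a_j^2\gamma_j\phi_j\ge\gamma_1N(r)$.

(ii) Apply (1) to $U_+(r)$ and $U_-(r)$. The cross terms cancel on averaging. The two denominators average to $D(r)$, and the two numerators average to
$$2\gamma_1\{w\langle Z_1,\tilde V_1\rangle+(1-w)\kappa\langle Z_q,\tilde V_q\rangle\}\le\gamma_1N(r). \tag{3}$$
The smaller of the two ratios is at most the ratio of the averages. ∎

If $\kappa=0$, then $F_{s,t}\le F_{0,t}$. Thus, in all cases, every additive predictor is matched or beaten by one from Definition 3, in worst-case agreement at every level of $\gamma(U)$ simultaneously. Theorem 1 also evaluates the familiar candidates.

**Corollary 1.** If $\tilde Y$ has the mean and covariance matrix of $Y$, then
$$\mathrm{Eff}(\tilde Y)\le\frac{2\sqrt\kappa}{1+\kappa},\qquad \mathrm{Reg}(\tilde Y)\ge\gamma_1\frac{(1-\kappa)^2}{4(1+\kappa)} .$$
For $\kappa>0$, both bounds are attained by $\tilde Y_{1,1}$. The efficiency bound also holds for every scalar multiple of $Y^\dagger$.

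*Proof.* Here $s=t=1$ and $F_{1,1}(r)=(r^2+\kappa)/(1+\kappa)$. The ratio $F_{1,1}(r)/r$ is smallest as $r\to\sqrt\kappa$, and $r-F_{1,1}(r)$ is largest at $r=(1+\kappa)/2$. For the predictor $mY^\dagger$ with $m>0$, the ratio in Definition 2 is $2x/(1+x^2)$ with $x=m\gamma(U)$, and either $m\gamma_q\le\sqrt\kappa$ or $m\gamma_1\ge1/\sqrt\kappa$. For $m\le0$, no CCC is positive. ∎

The next lemma certifies optimality using only three predictands.

**Lemma 1.** Let $\kappa<g<1$, $t>1$, $0<c<1/t$ and $s=\kappa/c$, and suppose that $F_{s,t}(g)=c$. Suppose that an additive predictor achieves CCC at least $\gamma_1F_{s,t}(1)$ for $V_1$, and at least $\gamma_1c$ for both $U_\pm(g)$. Then $\tilde V_1=tZ_1$ and $\tilde V_q=sZ_q$, and all three inequalities are equalities.

*Proof.* Put $\tau=\|\tilde V_1\|$ and $w=w(g)\in(0,1)$. The first inequality gives $2\tau/(1+\tau^2)\ge2t/(1+t^2)$, so $\tau\le t$. Hence $\|Z_1-c\tilde V_1\|\ge1-ct>0$, with equality only if $\tilde V_1=tZ_1$.

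Clear denominators in the other two inequalities, average as in (3), and complete squares. This gives
$$w\|Z_1-c\tilde V_1\|^2+(1-w)\|\kappa Z_q-c\tilde V_q\|^2\le g^2-c^2. \tag{4}$$
By (2), the right side equals $w(1-ct)^2$. Therefore $\tilde V_1=tZ_1$ and $\tilde V_q=sZ_q$. Substitution in (1) gives the equalities. ∎

### 3.2 Maximum Efficiency

**Theorem 2.** Let $0<\kappa<1$, and let $z$ be the unique solution in $(0,1)$ of
$$\frac{z^3}{\kappa}-\frac{(1-z^2)^{3/2}}{\sqrt{1-\kappa^2}}=1. \tag{5}$$
Put $\Delta=z^3/\kappa-1$. The maximum efficiency of an additive predictor is
$$e=e(\kappa)=\sqrt{1-\Delta^2},$$
and it is attained by $\tilde Y_{s,t}$ with $s=z/e<1$ and $t=(1+\Delta)/e>1$. Every maximizer has $\tilde V_1=tZ_1$ and $\tilde V_q=sZ_q$. If $\kappa=0$, the maximum efficiency is zero.

*Proof.* The left side of (5) is strictly increasing. It is below one at $z=\kappa^{1/3}$ and above one at $z=1$. So $z$ is unique and exceeds $\kappa$, and
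$$0<\Delta=\frac{(1-z^2)^{3/2}}{\sqrt{1-\kappa^2}}<1-z^2 .$$
It follows that $s<1<t$. Put $g=\kappa/z\in(\kappa,1)$ and $T=1+\Delta=z^2/g$.

The polynomial $Q(r)=N(r)-erD(r)$ is cubic, with leading coefficient $-eB$, where $B=(t^2-s^2)/(1-\kappa^2)>0$. Taking $c=er$ in (2) and dividing by $r^2$ gives
$$\frac{eQ(r)}{r}=\Delta^2-w(r)\Bigl(\frac1r-T\Bigr)^2-\{1-w(r)\}\Bigl(\frac\kappa r-z\Bigr)^2 .$$
This vanishes at $r=1$. At $r=g$ the last term has a double zero, while
$$w(g)=\frac{g^2(1-z^2)}{1-\kappa^2},\qquad \frac1g-T=\frac{1-z^2}{g}.$$
Thus $w(r)(1/r-T)^2$ equals $\Delta^2$ at $g$. Its logarithmic derivative there is
$$\frac{2g}{g^2-\kappa^2}-\frac{2}{g^2(1/g-T)}=\frac{2}{g(1-z^2)}-\frac{2}{g(1-z^2)}=0 .$$
So $g$ is a double root of $Q$, and
$$Q(r)=eB(r-g)^2(1-r).$$
Consequently $F_{s,t}(r)\ge er$ on $[\kappa,1]$, with equality at $g$ and $1$. Theorem 1(i) gives $\mathrm{Eff}(\tilde Y_{s,t})\ge e$.

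With $c=eg$ we have $ct=z^2<1$ and $s=\kappa/c$. Lemma 1 therefore applies to every predictor of efficiency at least $e$. It shows that the efficiency is exactly $e$, and it identifies $\tilde V_1$ and $\tilde V_q$.

If $\kappa=0$, then $F_{s,t}(r)/r\le2tr\to0$ as $r\to0$. By Theorem 1(ii), no predictor improves on the efficiency zero of $\tilde Y=0$. ∎

An optimal predictor is thus more variable than the predictand in the most predictable direction, and less variable in the least predictable one.

**Corollary 2** (Cube-Root Law).
$$e(\kappa)\sim\sqrt3\,(2\kappa)^{1/3}\quad(\kappa\to0),\qquad 1-e(\kappa)\sim\frac{(1-\kappa)^2}{32}\quad(\kappa\to1).$$

*Proof.* As $\kappa\to0$, we have $z^3<2\kappa$, so $z\to0$, $\Delta\to1$ and $z\sim(2\kappa)^{1/3}$. Then $e^2=1-(1-z^2)^3/(1-\kappa^2)\sim3z^2$.

As $\kappa\to1$, put $\theta=1-\kappa^2$ and $x=(1-z^2)/\theta\in(0,1)$. Expanding (5) gives $1-3x-2x^{3/2}=O(\theta)$, so $x\to1/4$. Hence $\Delta=x^{3/2}\theta\sim(1-\kappa)/4$. ∎

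For covariance matching, the corresponding expressions are $2\sqrt\kappa$ and $(1-\kappa)^2/8$.

### 3.3 Minimum Regret

Regret remains informative when $\kappa=0$, which always occurs for linear predictors if $q>p$. Let $\lambda=1.543689\ldots$ be the real root of the increasing cubic $t^3-2t^2+2t-2$. For $t\in[1,\lambda]$, put
$$\epsilon=\epsilon(t)=\frac{(t-1)^2}{1+t^2},\qquad b=1+\epsilon .$$
Let $c(t)$ be the larger root of the quadratic
$$f_t(c)=c^2+\frac{b(1+tc)}{2t}-\frac{(b+c)^2}{1+t^2},$$
and define
$$s(t)=\Bigl\{t^2-\frac{2t(1-t\,c(t))}{b}\Bigr\}^{1/2},\qquad k(t)=s(t)\,c(t).$$

**Theorem 3.** The function $k$ is a well-defined decreasing bijection from $[1,\lambda]$ onto $[0,1]$. If $t$ solves $k(t)=\kappa$, then the minimum regret of an additive predictor is $\gamma_1\epsilon(t)$, attained by $\tilde Y_{s(t),t}$. Every minimizer has $\tilde V_1=tZ_1$ and $\tilde V_q=s(t)Z_q$. In particular, the minimum regret is at most
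$$\epsilon_0=\epsilon(\lambda)=0.087378\ldots,$$
with equality if and only if $\gamma_1=1$ and $\gamma_q=0$.

*Proof.* See Appendix A.1. ∎

The bound $\epsilon_0$ can be met without knowing the canonical correlations, or even which other predictands will be of interest.

**Corollary 3** (A Universal Inflation Factor). For every centered $U\ne0$ in $L^2$,
$$\mathrm{CCC}[U,\lambda U^\dagger]\ge\gamma(U)-\epsilon_0 .$$
Suppose that $\mathcal H\neq L^2$ and that $\mathcal H$ contains a nonconstant variable. Then $U\mapsto\lambda U^\dagger$ is the only linear map from the centered variables into $\mathcal H$ with this guarantee, and no such map achieves a smaller constant.

*Proof.* The left side equals $2\lambda r^2/(1+\lambda^2r^2)$ with $r=\gamma(U)$. The inequality is then identity (7) of the Appendix with $t=\lambda$ and $\kappa=s=0$.

Now take any centered unit vectors $V_1\in\mathcal H$ and $V_2\perp\mathcal H$. The pair has canonical correlations $1$ and $0$. By Theorem 3, a linear map with the stated guarantee has regret exactly $\epsilon_0$ on their span, sends $V_1$ to $\lambda V_1$, and sends $V_2$ to $0$. This determines the map. ∎

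By comparison, the worst-case regret is $\max_r r(1-r)^2/(1+r^2)\approx0.135$ for least squares, the maximum being over $[0,1]$, and at least $1/4$ for covariance matching.

### 3.4 Special Case: Parts and Their Total

When only $Y_1,\dots,Y_q$ and $Y_0=Y_1+\dots+Y_q$ matter, the solution is a direct correction of the separate MALPs. Assume that $\gamma(Y_j)>0$ for $j=0,\dots,q$, and put
$$\sigma_j=\|Y_j\|,\qquad \sigma_+=\sum_{j=0}^q\sigma_j,\qquad G=\sum_{j=1}^qY_j^\star-Y_0^\star,\qquad \delta=\frac{\|G\|}{\sigma_+}.$$

**Theorem 4.** We have $\delta<1$. The maximum over additive predictors of $\min_{0\le j\le q}\mathrm{CCC}[Y_j,\tilde Y_j]/\gamma(Y_j)$ is $\sqrt{1-\delta^2}$, and it is attained by
$$\tilde Y_j=\frac{Y_j^\star-(\sigma_j/\sigma_+)G}{\sqrt{1-\delta^2}},\qquad j=1,\dots,q .$$

*Proof.* For $\rho>0$, equation (1) and $\|U^\star\|=\|U\|$ give
$$\mathrm{CCC}[U,\tilde U]\ge\rho\,\gamma(U)\iff\|\rho\tilde U-U^\star\|^2\le(1-\rho^2)\|U\|^2. \tag{6}$$
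Suppose that all $q+1$ ratios are at least $\rho$. Since
$$G=\sum_{j=1}^q(Y_j^\star-\rho\tilde Y_j)-(Y_0^\star-\rho\tilde Y_0),$$
the triangle inequality gives $\delta^2\le1-\rho^2$. The LSLP has positive ratios, so $\delta<1$.

For the displayed predictor and $\rho=\sqrt{1-\delta^2}$, summation gives $\rho\tilde Y_0=Y_0^\star+(\sigma_0/\sigma_+)G$. Hence (6) holds with equality for every $j=0,\dots,q$. ∎

In words, the discrepancy is shared out in proportion to the standard deviations, and the result is then inflated.

**Corollary 4.** For $0<\kappa<1$, the number $\Delta$ of Theorem 2 measures exactly the failure of the MALP to be additive:
$$\Delta=\max_{U,V}\frac{\|U^\star+V^\star-(U+V)^\star\|}{\|U\|+\|V\|+\|U+V\|},$$
where $U,V$ range over linearly independent linear combinations of $Y$.

*Proof.* Efficiency $e(\kappa)$ is attainable on every triple $U,V,U+V$. By Lemma 1, it cannot be exceeded for $U=U_+(g)$ and $V=U_-(g)$, whose sum is a multiple of $V_1$. Now apply Theorem 4 to each triple. ∎

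Serving all linear combinations, in any dimension, is therefore no harder than serving the worst two parts and their total.

## 4 Estimated Additive Predictors: Unknown Distribution

Let $\mathcal H$ be the affine class, let $\mathrm{Cov}[X]$ be nonsingular, and suppose that a random sample of size $n$ is available. Applying Theorems 2 and 3 to the empirical distribution gives estimated predictors $\hat Y_{\rm E}$ and $\hat Y_{\rm R}$. If all sample canonical correlations vanish, we use $\bar Y$. The efficiency and regret of these predictors are evaluated under the true distribution, given the sample.

Write $\mathrm E_n$ for the sample average, and let
$$\eta_n=\sup\{|\mathrm E_nh^2-1|:\ h\text{ an affine function of }(Y,X),\ \mathrm Eh^2=1\}.$$
This is the operator-norm error of a sample Gram matrix of order at most $p+q+1$. Under finite fourth moments, $\eta_n=O_P(n^{-1/2})$ by the central limit theorem.

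**Theorem 5.** Almost surely, if $\eta_n\le1/10$, then
$$\mathrm{Reg}(\hat Y_{\rm R})\le\min_{\tilde Y}\mathrm{Reg}(\tilde Y)+32\eta_n .$$
If in addition $8\eta_n<\gamma_q$, then $\mathrm{Eff}(\hat Y_{\rm E})\ge e(\kappa)-32\eta_n/\gamma_q$.

*Proof.* See Appendix A.2. ∎

No separation between the canonical correlations is needed. For a single predictand with $\gamma(U)>0$, the CCC is smooth at its maximum, so the estimated MALP loses only $O_P(n^{-1})$. For additive prediction, the slower rate is unavoidable.

**Theorem 6.** Let $(Y,X)$ have a centered nonsingular normal distribution $P_0$ with $\gamma_1>0$ and $\kappa<1$. Let $P_n$ be the distribution of $((1+n^{-1/2})Y,X)$. There are $c_1,c_2>0$ such that the following holds for all large $n$. Under at least one of $P_0$ and $P_n$, any additive predictor estimated from $n$ observations exceeds the minimum regret by at least $c_1n^{-1/2}$ with probability at least $c_2$. If $\kappa>0$, the same holds for the shortfall in efficiency.

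*Proof.* See Appendix A.3. ∎

## 5 Numerical Illustrations

Table 1 evaluates Theorems 2 and 3 and the bounds of Corollary 1.

**Table 1.** Optimal guarantees and the bounds for covariance matching.

| $\kappa$ | 0.5 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|
| Maximum efficiency | 0.983 | 0.901 | 0.803 | 0.445 |
| Efficiency, covariance matching | 0.943 | 0.745 | 0.575 | 0.198 |
| Minimum regret$/\gamma_1$ | 0.012 | 0.045 | 0.067 | 0.087 |
| Regret$/\gamma_1$, covariance matching | 0.042 | 0.133 | 0.184 | 0.243 |

Small values of $\kappa$ arise even when each coordinate is well predicted. In the body fat data, consider predicting abdomen and hip circumference from weight and height. We treat the rounded correlations reported by Kim et al. (2023) as population values. Abdomen has correlations $0.89$ and $0.09$ with weight and height, and hip has $0.94$ and $0.17$. The correlation between the responses is $0.87$, and that between the covariates is $0.31$.

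Both coordinates have multiple correlation above $0.9$. Nevertheless $\gamma_1=0.964$ and $\gamma_2=0.148$, so $\kappa=0.153$. Table 2 shows that each optimal predictor improves on least squares and on covariance matching under both criteria.

**Table 2.** Guarantees over all linear combinations of abdomen and hip circumference.

| Predictor | Efficiency | Regret |
|---|---|---|
| LSLP | 0.29 | 0.135 |
| Best covariance matching | 0.68 | 0.150 |
| LSLP inflated by $\lambda$ | 0.43 | 0.087 |
| Minimum regret ($s=0.56$, $t=1.40$) | 0.80 | 0.052 |
| Maximum efficiency ($s=0.71$, $t=1.73$) | 0.87 | 0.129 |

## 6 Concluding Remarks

For one predictand, maximizing agreement leads to matching its mean and variance. For predictions that must add up, covariance matching gives way to the family with covariance $\alpha\Sigma_{YY}+\beta M$, and the cost of additivity is determined by the two extreme canonical correlations. In relative terms this cost can be severe. In absolute terms it is always below $0.088$.

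Some questions remain open. One is the limiting distribution of the excess regret of the estimated predictors, and whether they achieve the best constant at the rate $n^{-1/2}$. Another is whether a similar reduction to two canonical correlations holds for the Kling–Gupta efficiency, or for agreement coefficients based on absolute differences.

## Appendix A: Proofs

### A.1 Proof of Theorem 3

*The parametrization.* Let $1<t\le\lambda$ and $c_0=1/t-b/2$. This is positive because $b<1.09$ and $t<1.55$. The quadratic $f_t$ is convex, and substitution gives
$$f_t(c_0)=\frac{t^3-2t^2+2t-2}{t(1+t^2)^3},\qquad f_t(1/t)=\frac{(1+bt)(t-b)}{t(1+t^2)}>0 .$$
For $t<\lambda$ the first value is negative, so $c(t)\in(c_0,1/t)$. For $t=\lambda$ it is zero and $f_\lambda'(c_0)=0.047\ldots>0$, so $c(\lambda)=c_0$.

Put $y=2t(1-t\,c(t))/b$. Then $0<y\le t^2$, with $y=t^2$ only at $t=\lambda$. Thus $s(t)$ is well defined, $0\le k(t)<t\,c(t)<1$, and $k(\lambda)=0$. Also $f_1(c)=(c^2-c)/2$, so $k(1)=1$. The larger root depends continuously on $t$, so $k$ maps $[1,\lambda]$ onto $[0,1]$.

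*A factorization.* Fix $t\in(1,\lambda]$ with $k(t)=\kappa$. Write $c=c(t)$, $s=s(t)$ and $g=c+\epsilon$. Since $\kappa=sc$, $s^2=t^2-y$ and $f_t(c)=0$,
$$1-\kappa^2=1-t^2c^2+yc^2=y\Bigl\{\frac{b(1+tc)}{2t}+c^2\Bigr\}=\frac{y(1+g)^2}{1+t^2}.$$
Hence $B=y/(1-\kappa^2)$ equals $(1+t^2)/(1+g)^2$, and
$$D(r)=1+t^2-B(1-r^2)=B(r^2+g^2+2g).$$

We claim that
$$N(r)=(1-\epsilon)D(r)-2Bg(1-r^2).$$
Both sides are affine in $r^2$, so it suffices to check two points. At $r=1$ both equal $2t$. At $r=\kappa$ the right side is
$$(1-\epsilon)(1+t^2-y)-2gy=2t-y(b+2c)=2c(t^2-y)=2\kappa s=N(\kappa).$$
This proves the claim. It follows that, for all real $r$,
$$N(r)-(r-\epsilon)D(r)=(1-r)\{D(r)-2Bg(1+r)\}=B(1-r)(r-g)^2. \tag{7}$$

*Optimality.* We have $0<g<1/t+\epsilon<1$. By (7), $N(g)=cD(g)$. Then (2) gives $w(g)(1-ct)^2=g^2-c^2>0$, so $g>\kappa$.

By (7) again, $F_{s,t}(r)\ge r-\epsilon$ on $[\kappa,1]$, with equality at $g$ and $1$. Theorem 1(i) gives $\mathrm{Reg}(\tilde Y_{s,t})\le\gamma_1\epsilon$. Lemma 1 shows that any predictor with regret at most $\gamma_1\epsilon$ has exactly that regret, and has the stated $\tilde V_1$ and $\tilde V_q$.

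This argument applies to every solution $t$ of $k(t)=\kappa$, and every $\kappa\in[0,1)$ arises from some distribution. Since $\epsilon(t)$ is strictly increasing, the solution is unique. So $k$ is a continuous bijection with $k(1)>k(\lambda)$, and is therefore decreasing. ∎

### A.2 Proof of Theorem 5

Let $U=a^{\mathsf T}Y$ with $a\neq0$, and let $\tilde U$ be an affine function of $X$. For independent copies $W,W'$ of $(Y,X)$,
$$1-\mathrm{CCC}[U,\tilde U]=\frac{\mathrm E\{U(W)-\tilde U(W)\}^2}{\mathrm E\{U(W)-\tilde U(W')\}^2}.$$
Write $\eta=\eta_n$. Passing to the empirical distribution multiplies the numerator by a factor in $[1-\eta,1+\eta]$. The difference in the denominator is affine in each of $W$ and $W'$. Replacing their distributions one at a time therefore multiplies the denominator by a factor in $[(1-\eta)^2,(1+\eta)^2]$.

Let $C$ and $\hat C$ be the population and sample CCCs. Since $0\le1-C\le2$ and $\eta\le1/10$,
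$$|\hat C-C|\le2\Bigl\{\frac{1+\eta}{(1-\eta)^2}-1\Bigr\}\le8\eta ,$$
uniformly in $U$ and $\tilde U$. Maximizing over $\tilde U$ gives $|\hat\gamma(U)-\gamma(U)|\le8\eta$. The sample and population regrets of any predictor thus differ by at most $16\eta$. Since $\hat Y_{\rm R}$ minimizes the sample regret, the first claim follows.

If $8\eta<\gamma_q$, then $\hat\gamma=\hat\gamma(U)$ is positive for every $U\neq0$. Using $|\hat C|\le\hat\gamma$,
$$\Bigl|\frac{\hat C}{\hat\gamma}-\frac C\gamma\Bigr|\le\frac{|\hat C-C|}{\gamma}+\frac{|\hat C|}{\hat\gamma}\,\frac{|\hat\gamma-\gamma|}{\gamma}\le\frac{16\eta}{\gamma_q}.$$
The second claim follows in the same way. ∎

### A.3 Proof of Theorem 6

Let $g,c,t$ be the values used in the proof of Theorem 3, or of Theorem 2 in the case of efficiency. They satisfy $0<c<g$ and $t>1$.

Suppose that a predictor is within $\gamma_1u$ of the minimum regret, or within $u$ of the maximum efficiency, where $0\le u<c$. Then the three inequalities of Lemma 1 hold with their right sides reduced by $\gamma_1u$. Put $\tau=\|\tilde V_1\|$. The first inequality, and (4) with $c-u$ in place of $c$, give
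$$\frac{2\tau}{1+\tau^2}\ge\frac{2t}{1+t^2}-u,\qquad 1-(c-u)\tau\le\Bigl\{\frac{g^2-(c-u)^2}{w(g)}\Bigr\}^{1/2}.$$
These bound $\tau$ above and below by functions of $u$ that are smooth near zero and equal to $t$ at zero. So there is a constant $K>0$ with $|\tau-t|\le Ku$ for all small $u$.

The distributions $P_0$ and $P_n$ have the same canonical correlations and the same $X$-marginal. If $V_1=a^{\mathsf T}Y$ under $P_0$, then $a^{\mathsf T}Y/(1+n^{-1/2})$ is a first canonical variate under $P_n$. For an estimated predictor $\hat Y$, consider the statistic $\|a^{\mathsf T}\hat Y\|$, with the norm computed under the common $X$-marginal. Near-optimality places it within $2Ku$ of $t$ under $P_0$, and within $2Ku$ of $(1+n^{-1/2})t$ under $P_n$. For $u=tn^{-1/2}/(5K)$, these two intervals are disjoint.

The covariance matrices of $P_0$ and $P_n$ differ by $O(n^{-1/2})$, so the Kullback–Leibler divergence between their $n$-fold products is bounded by a constant $L$. Any test between two distributions with divergence at most $L$ errs with probability at least $\exp(-L)/4$ under one of them (Tsybakov, 2009, Theorem 2.2). Applying this to the test that selects the nearer interval completes the proof. ∎
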